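# The oracle linear predictor without dependence rates: exact limits to consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

McMurry and Politis (2015) showed that their full-sample predictor converges to the oracle linear predictor when the series is a causal function of i.i.d. noise and satisfies further dependence and spectral conditions. We determine how far such a result can be extended, by any method, among strictly stationary series with mean zero and finite fourth moment. Causality alone is sufficient: one predictor converges to the oracle in mean square for every causal series. Causality cannot be dropped: every predictor that is consistent for finitely dependent series with positive spectral density fails on some white noise that is a two-sided function of i.i.d. noise. Over two-sided series, and also over ergodic series, the smallest worst-case limiting root mean square distance from the oracle is exactly half a standard deviation. We also find the exact distance for unit-variance series with known spectral bounds. Finally, neither the autocovariance matrix (in operator norm) nor the coefficient vector (in Euclidean norm) can be estimated consistently for all causal series.

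## 1 Introduction

Suppose that $X_1,\dots,X_n$ are observed from a strictly stationary series with mean zero, finite fourth moment, and autocovariances $\gamma_k$, where $\gamma_0>0$. The oracle linear predictor

$$\tilde X_{n+1}=\phi_1(n)X_n+\dots+\phi_n(n)X_1$$

is the $L^2$ projection of $X_{n+1}$ on the linear span of the data. Its coefficients solve $\Gamma_n\phi(n)=\gamma(n)$, with $\Gamma_n=[\gamma_{|i-j|}]_{i,j=1}^n$ and $\gamma(n)=(\gamma_1,\dots,\gamma_n)'$.

McMurry and Politis (2015), henceforth MP, give consistent estimators of $\Gamma_n$ and $\phi(n)$ in their Theorems 1 and 2. Their main result, Theorem 3, is that the resulting predictor satisfies

$$\hat X_{n+1}-\tilde X_{n+1}=o_p(1).\tag{1}$$

They assume a causal representation $X_t=F(\dots,\epsilon_{t-1},\epsilon_t)$ with i.i.d. $\epsilon_t$. They also assume summable physical dependence coefficients, a spectral density bounded above and away from zero, and decay rates for the autocovariances and autoregressive coefficients. Related work on autoregressive approximation uses a linear or martingale structure, or a quantitative dependence condition; see Bhansali (1978), An et al. (1982), Ing and Wei (2005), Poskitt (2007) and Chen et al. (2016).

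We ask which of these assumptions are needed for *some* predictor to satisfy (1). One might expect ergodicity to be enough, because the conditional mean of $X_{n+1}$ can be estimated consistently in probability for every bounded ergodic series (Ornstein, 1978; Morvai et al., 1997). The classical impossibility theorem for that problem concerns almost sure convergence (Bailey, 1976; B. Ryabko, 1988; Györfi et al., 1998).

The linear oracle turns out to be the harder target. Table 1 gives the smallest worst-case limiting root mean square distance from it, in units of $\gamma_0^{1/2}$. Here $f$ is the spectral density, normalized so that a unit-variance white noise has $f=1$. For $0<c_1<1<c_2<\infty$ we put

$$\rho=\big(1-c_1^{\lambda}c_2^{1-\lambda}\big)^{1/2},\qquad \lambda=\frac{c_2-1}{c_2-c_1}.\tag{2}$$

| | Causal | Two-sided | Ergodic |
|---|---|---|---|
| No spectral assumption | $0$ | $1/2$ | $1/2$ |
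| $\gamma_0=1$ and $c_1\le f\le c_2$, with $c_1,c_2$ known | $0$ | $0$ | $\rho/2$ |

*Table 1: Exact limiting distance from the oracle. Every value is attained.*

The series is held fixed as $n\to\infty$. The positive entries therefore describe inconsistency at individual series, which is stronger than a failure of uniformity. The zero in the upper left corner shows that, for a suitable predictor, all of MP's assumptions can be deleted except causality and the fourth moment.

Section 2 defines the criterion and the predictor. Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

## 2 Estimation set-up

### 2.1 Distance from the oracle

A *predictor* $g$ is any sequence of Borel maps $g_n:\mathbb R^n\to\mathbb R$. Write $g_n(X)=g_n(X_1,\dots,X_n)$ and $\|V\|=(EV^2)^{1/2}$. For a series $X$ and a class $\mathcal P$ of series, define

$$d(g,X)=\limsup_{n\to\infty}\frac{\|g_n(X)-\tilde X_{n+1}\|}{\gamma_0^{1/2}},\qquad d(g,\mathcal P)=\sup_{X\in\mathcal P}d(g,X).$$

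The entries of Table 1 are the values of $\inf_g d(g,\mathcal P)$. We also write $\sigma_q=\|X_{q+1}-\tilde X_{q+1}\|$ and $\sigma=\lim_q\sigma_q$.

### 2.2 A scale-averaged predictor

Let $J=\lfloor\frac12\log_2n\rfloor-1$ and $p=\lfloor J^{1/8}\rfloor$. Only large $n$ matter. Put $Z_t=(X_{t-1},\dots,X_{t-p})'$ and

$$G_{\tau,N}=\frac1N\sum_{t=\tau-N+1}^{\tau}(X_t,Z_t')'(X_t,Z_t').$$

A *fitting rule* is a Borel map $\Psi$ from such matrices to the ball $\{b\in\mathbb R^p:|b|_2\le p\}$. It defines the predictor

$$\hat X_{n+1}=\frac1J\sum_{j=J+1}^{2J}\ \frac1{2^j}\sum_{i=0}^{2^j-1}\Psi(G_{n-i,2^j})'Z_{n+1}.\tag{3}$$

The *basic rule* minimizes $\sum_t(X_t-b'Z_t)^2$ over the ball, the sum being taken over the window. Ties are always resolved by least norm. We denote the resulting predictor by $\hat g$.

Averaging over dyadic window lengths is the device of Drucker (2013), which Qiao and Valiant (2019) applied to empirical risk minimization. It makes in-sample and out-of-sample losses agree without any dependence assumption.

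## 3 Asymptotic results

### 3.1 Basic assumptions

Every series is assumed to belong to the class $\mathcal S$ of strictly stationary real series with $EX_0=0$, $\gamma_0>0$ and $EX_0^4<\infty$. With $\epsilon_t$ i.i.d., we consider the following subclasses.

- $\mathcal M$: series $X_t=F(\epsilon_{t-m},\dots,\epsilon_t)$, for some finite $m$, with strictly positive spectral density.
- $\mathcal C$: *causal* series, $X_t=F(\dots,\epsilon_{t-1},\epsilon_t)$.
- $\mathcal R$: *regular* series, for which $\bigcap_t\sigma(X_s:s\le t)$ is trivial.
- $\mathcal B$: *two-sided* series, $X_t=F(\dots,\epsilon_{t-1},\epsilon_t,\epsilon_{t+1},\dots)$.
- $\mathcal E$: ergodic series.

Then $\mathcal M\subset\mathcal C\subset\mathcal R\subset\mathcal E$ and $\mathcal C\subset\mathcal B\subset\mathcal E$. The class $\mathcal R$ also contains every strongly mixing member of $\mathcal S$.

Each member of $\mathcal M$ satisfies MP's assumptions with banding parameter $l=\lceil\log n\rceil$ and auxiliary rate $k_n=\lceil n^{1/2}\rceil$. Indeed, its autocovariances eventually vanish and its autoregressive coefficients decay geometrically.

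A *white noise* will mean an uncorrelated series of unit variance. For a white noise, $\Gamma_n=I$, $\phi(n)=0$ and $\tilde X_{n+1}=0$.

### 3.2 A lower bound for two-sided series

**Theorem 1.** *Let $g$ be any predictor.*

*(a) There is a white noise $X\in\mathcal B$, with sub-Gaussian marginal, such that*
$$d(g,X)\ge1-d(g,\mathcal M).$$

*(b) Suppose that $g$ satisfies (1) for every series in $\mathcal M$. Then there are a white noise $X\in\mathcal B$, with sub-Gaussian marginal, and integers $n_k\to\infty$ such that $g_{n_k}(X)-X_{n_k+1}\to0$ in probability. In particular, (1) fails for $X$.*

**Remark 1.** Part (b) applies to MP's predictor. Being white, the example satisfies all their conditions on second moments. Thus the first row of Table 1 is unchanged if the spectral density is assumed to lie between *unknown* positive constants.

**Remark 2.** Our lower bounds concern agreement with the oracle, as in (1). They do not say that forecasts must be worse than the oracle's. In part (b), the white noise imitates an almost perfectly predictable series at each sample size $n_k$, and $g$ predicts it accordingly.

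### 3.3 Optimal prediction without dependence rates

**Theorem 2.** *For every $X\in\mathcal R$, and hence for every $X\in\mathcal C$,*
$$E\big(\hat g_n(X)-\tilde X_{n+1}\big)^2\to0.$$
*Moreover, for $1/2\le c\le1$,*
$$d(c\hat g,\mathcal R)\le1-c\qquad\text{and}\qquad d(c\hat g,\mathcal S)\le c.$$

Theorem 1 gives $d(g,\mathcal M)+d(g,\mathcal B)\ge1$, and Theorem 2 attains this trade-off for every $c\in[1/2,1]$. The choices $c=1$ and $c=1/2$ give the first row of Table 1.

The main step is the following proposition. It says that a regular series cannot contain long stretches on which a linear filter, chosen from the past, does better on average than the oracle.

**Proposition 1.** *Let $X\in\mathcal R$. Let $p=p_n\to\infty$ and $N=N_n\ge2^p$. Let $b=b_n\in\mathbb R^p$ be measurable with respect to $\sigma(X_t:t\le0)$, with $|b|_2\le p$. Then*
$$\liminf_{n\to\infty}\frac1N\sum_{t=1}^NE(X_t-b'Z_t)^2\ge\sigma^2.$$

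**Remark 3.** Approximating $X$ by finitely dependent series does not prove Proposition 1. Two-sided series admit such approximations as well, and the proposition must fail for some of them by Theorem 1. The difficulty is that $\sigma^2$ is discontinuous in $f$: a narrow, deep notch in the spectrum barely changes the series but can make $\sigma^2$ nearly zero. The proof shows that regularity limits such notches, even when their positions change slowly over time.

### 3.4 Known bounds on the spectral density

For a class $\mathcal P$, let $\mathcal P(c_1,c_2)$ consist of its members with $\gamma_0=1$ and a spectral density satisfying $c_1\le f\le c_2$.

**Theorem 3.** *Let $0<c_1<1<c_2<\infty$, and let $\rho$ be given by (2). Then*
$$\min_g d\big(g,\mathcal B(c_1,c_2)\big)=0\qquad\text{and}\qquad\min_g d\big(g,\mathcal E(c_1,c_2)\big)=\frac\rho2.$$

The predictor that is identically zero has worst-case distance $\rho$ on $\mathcal E(c_1,c_2)$. An unlimited amount of ergodic data therefore improves the worst case by exactly a factor of two.

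### 3.5 Estimating $\Gamma_n$ and $\phi(n)$

MP reach (1) through consistent estimates of $\Gamma_n$ and $\phi(n)$. That route cannot cover all causal series.

**Theorem 4.** *(a) Suppose that an estimator satisfies $|\hat\phi(n)-\phi(n)|_2=o_p(1)$ for every series in $\mathcal M$. Then, for some white noise in $\mathcal C$, $|\hat\phi(n)|_2\to\infty$ in probability along a subsequence.*

*(b) Suppose that an estimator satisfies $\|\hat\Gamma_n-\Gamma_n\|_{\rm op}=o_p(1)$ for every series in $\mathcal M$. Then, for some white noise in $\mathcal C$, the smallest singular value of $\hat\Gamma_n$ tends to zero in probability along a subsequence.*

*Both white noises may be taken to have sub-Gaussian marginals.*

## 4 Conclusions

Under a fourth moment, the three consistency statements of MP have different limits. Consistency of the matrix and of the coefficients cannot hold for all causal series. Consistency of the prediction can, but it does not extend to all two-sided series without further information, such as known spectral bounds. Under ergodicity alone it fails even when those bounds are known.

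Predictor (3) serves to establish attainability. Its order grows very slowly, and we claim neither a rate of convergence nor good finite-sample behavior for it. We also do not claim that MP's own predictor is consistent on all of $\mathcal C$.

## 5 Technical proofs

Integrals without limits are over the unit circle with normalized Lebesgue measure, and $\|F\|_{\mathbb T}^2=\int|F|^2$. We write $B$ for the backshift, $\|\cdot\|_F$ for the Frobenius norm, and $\Gamma_N(F)=[\hat F(i-j)]_{i,j=1}^N$ for a Toeplitz matrix. We use inner–outer factorization and the following classical theorems (Grenander and Szegő, 1958; Hoffman, 1962).

*Szegő's theorem.* For integrable $w\ge0$, the minimum of $\int w|v|^2$ over polynomials of degree at most $k$ with $v(0)=1$ decreases to $\exp\int\log w$. Consequently $\sigma^2=\exp\int\log f$, and $\log\det\Gamma_N(w)\ge N\int\log w$.

*Beurling's theorem.* Given a family in $H^2$, not all zero, the closed span of its polynomial multiples is $SH^2$, where $S$ is the greatest common inner divisor of the family.

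Fixed finite vectors $\phi$ are padded with zeros. For large $n$, Pythagoras' theorem gives

$$\|\tilde X_{n+1}-\phi'Z_{n+1}\|^2\le\|X_0-\phi'Z_0\|^2-\sigma^2.\tag{4}$$

### 5.1 Proofs of Theorems 1 and 4

Misleading an estimator at successive sample sizes is a familiar strategy; see B. Ryabko (1988), Adams and Nobel (1998) and D. Ryabko (2010). In our version, each stage removes a little spectral mass and restores it through rare bursts.

Call a Laurent polynomial $h$ *admissible* if it has real coefficients and $0<|h|\le1$ on the circle.

**Lemma 1.** *Let $\mathcal H_1,\mathcal H_2,\dots$ be sets of admissible functions, each having the constant $1$ in its $L^2$ closure. Let integers $\nu(k,Y)$ be given for $k\ge1$ and $Y\in\mathcal M$. Then there exist*

- *a white noise $X\in\mathcal B$ with sub-Gaussian marginal,*
- *series $Y^k\in\mathcal M$ with spectral densities $|h_k|^2$, where $h_k\in\mathcal H_k$, and*
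- *increasing integers $n_k\ge\nu(k,Y^k)$,*

*such that the total variation distance between the laws of $(X_t)_{1\le t\le n_k+1}$ and $(Y^k_t)_{1\le t\le n_k+1}$ tends to zero. If the $\mathcal H_k$ contain only ordinary polynomials, then $X\in\mathcal C$.*

*Proof.* Let $\epsilon_t$ consist of independent standard normals $\xi_t^0,\xi_t^1,\dots$ and independent uniforms $\upsilon_t^1,\upsilon_t^2,\dots$. Start with $X^0=\xi^0$.

Suppose that $X^{k-1}$ is a white noise depending on finitely many of the $\epsilon_t$. Choose $h_k\in\mathcal H_k$ as specified below, and put $Y^k=h_k(B)X^{k-1}$. After reindexing the innovations, $Y^k\in\mathcal M$. Choose $n_k>n_{k-1}$ with $n_k\ge\nu(k,Y^k)$.

By the Fejér–Riesz theorem, $1-|h_k|^2=|e_k|^2$ for a real polynomial $e_k$. Put $L=n_k+1+\deg e_k$ and

$$I_t^k=\mathbf 1\Big\{\max_{0\le i<L}\upsilon^k_{t-i}>(1-2^{-k})^{1/L}\Big\},\qquad X^k=Y^k+2^{k/2}e_k(B)(I^k\xi^k).$$

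Since $P(I_t^k=1)=2^{-k}$, the series $2^{k/2}I^k\xi^k$ is a white noise, and it is independent of $Y^k$. Hence $X^k$ is a white noise. Also, $X^k_t=Y^k_t$ for all $1\le t\le n_k+1$ with probability at least $(1-2^{-k})^2$.

Condition on all the uniforms. The series are then jointly centered Gaussian. By induction, the conditional covariance operator of $X^k$ lies between $\prod_{j\le k}\min|h_j|^2$ and $2^{k+1}$ times the identity. The conditional variance of $X_t^k-X_t^{k-1}$ is therefore at most

$$2^k\big(\|1-h_k\|_{\mathbb T}^2+1-\|h_k\|_{\mathbb T}^2\big).$$

We choose $h_k$ to make this at most $\delta_k^2$, where $\delta_1=1/2$.

After stage $k$, choose $\delta_{k+1}\le\delta_k/2$ with the following property. Any jointly Gaussian centered perturbation, with standard deviations at most $2\delta_{k+1}$, changes the conditional law of $(X^k_t)_{1\le t\le n_k+1}$ by at most $1/k$ in total variation. The deterministic bounds on the covariance operator make this possible.

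The $L^2$ limit $X$ of the $X^k$ is a two-sided white noise with the required approximation property. It is conditionally Gaussian with standard deviation at most $2$, and so has a sub-Gaussian marginal. If all $h_k$ are polynomials, every $X_t^k$ is a function of $(\epsilon_s)_{s\le t}$, and so is $X_t$. ∎

*Proof of Theorem 1.* Let $\mathcal H_k$ consist of the admissible $h$ with $\exp\int\log|h|<1/k$. The functions

$$h(e^{i\omega})=\big(1-\tfrac12\cos^{2m}(\omega/2)\big)^m$$

tend to $1$ boundedly and almost everywhere as $m\to\infty$. They also satisfy $\int\log h\le-\frac m2\binom{2m}{m}4^{-m}\to-\infty$. Lemma 1 therefore applies. The series $Y^k$ has variance at most $1$ and innovation standard deviation below $1/k$.

For (a), we may assume that $d:=d(g,\mathcal M)<1$. Taking $\nu(k,Y)$ large enough ensures that

$$\|g_{n_k}(Y^k)-Y^k_{n_k+1}\|\le d+3/k.$$

Couple the two vectors of Lemma 1 so that they agree on an event $\Omega_k$ with $P(\Omega_k)\to1$. Then

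$$\|g_{n_k}(X)\|\ge\|X_{n_k+1}\mathbf 1_{\Omega_k}\|-d-3/k\to1-d.$$

Since the oracle for $X$ is zero, this proves (a).

For (b), choose $\nu$ so that $P(|g_{n_k}(Y^k)-\tilde Y^k_{n_k+1}|>1/k)\le1/k$ and $\|Y^k_{n_k+1}-\tilde Y^k_{n_k+1}\|\le2/k$. The same coupling gives the result. ∎

*Proof of Theorem 4.* For $0<a<1$, let $h$ be the outer real polynomial with $h(0)>0$ and $|h|^2=1-a\cos^{2m}(\omega/2)$. By dominated convergence, $h(0)=\exp\int\log|h|\to1$ as $m\to\infty$, uniformly in $a$. Hence $\|1-h\|_{\mathbb T}^2\le2-2h(0)\to0$.

For fixed $m$, letting $a\to1$ gives $\int|h|^{-2}\to\infty$ and $\min|h|\to0$. So we may take $\mathcal H_k$ to consist of those $h$ with $h(0)^2\int|h|^{-2}>k$ and $\min|h|^2<1/k$.

A series with spectral density $|h|^2$ satisfies

$$1+|\phi(n)|_2^2\to h(0)^2\int|h|^{-2},\qquad\lambda_{\min}(\Gamma_n)\to\min|h|^2.$$

Choose $\nu(k,Y)$ so that these limits hold to within $1/k$, and so that the estimator is within $1/k$ of its target with probability at least $1-1/k$. Both assertions now follow from the causal case of Lemma 1. ∎

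### 5.2 Proof of Proposition 1

We first remove an all-pass factor from $X$. The remaining series retains its linear prediction error under side information of small entropy (Lemmas 2 and 3). The all-pass factor supplies a deterministic envelope for the fitted filters (Lemma 4). A determinant comparison then combines these facts.

Work on the canonical space with shift $\Theta$. Let $\mathcal F_t=\sigma(X_s:s\le t)$ and $P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$. Regularity gives the usual martingale decomposition $X_t=\sum_{j\ge0}P_{t-j}X_t$; see, e.g., Peligrad and Wu (2010). The random function

$$h(z)=\sum_{j\ge0}(P_0X_j)z^j$$

belongs to $H^2$, and $X$ has spectral density $f=E|h|^2$.

Let $S$ be the greatest common inner divisor of the functions $E[Vh]$, $V\in L^2$. By conjugation symmetry we may take $S$ to have real coefficients. Expanding in an orthonormal basis of $P_0L^2$ gives

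$$h=Su,\qquad u(z)=\sum_{j\ge0}u_jz^j,\quad u_j\in P_0L^2,$$

where the functions $E[Vu]$ have no nonconstant common inner divisor. The stationary series $U_t=\sum_{j\ge0}u_j\circ\Theta^{t-j}$ is adapted to $(\mathcal F_t)$ and has spectral density $f$. Moreover, $X=S(B)U$ in the sense of spectral filtering.

Let $[F]_K$ retain the first $K$ Taylor coefficients of $F$. Put

$$C_K=E\,\mathrm{Cov}\{(U_0,\dots,U_{1-K})\mid\mathcal F_{-K}\},\qquad s_K=\min_{a_0=1}a'C_Ka.$$

Identifying vectors with polynomials, we have $a'C_Ka=E\|[au]_K\|_{\mathbb T}^2$.

**Lemma 2.** *Each $C_K$ is positive definite, and $\sup_Ks_K\ge\sigma^2$.*

*Proof.* Since $z$ is not a common divisor, $u_0\ne0$. This gives positive definiteness.

Let $s=\sup_Ks_K\le\gamma_0$, and let $a^K$ be the minimizers. For fixed $k$, the bound $E\|[a^Ku]_k\|^2_{\mathbb T}\le s$ keeps the first $k$ coefficients of $a^K$ bounded. A subsequence therefore converges coefficientwise to a formal series $a$ with $a_0=1$ and $E\|au\|_{\mathbb T}^2\le s$.

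Thus $aE[Vu]\in H^2$ for every $V\in L^2$, and $a$ is a quotient of $H^2$ functions. Write $a=I_1F/I_2$, with $F$ outer and $I_1,I_2$ coprime inner functions. Then $I_2$ divides every $E[Vu]$, so it is constant. It follows that $\int\log|a|\ge\log|a(0)|=0$. By Jensen's inequality,

$$s\ge\int|a|^2f\ge\exp\int\log f=\sigma^2.\qquad∎$$

**Lemma 3.** *For each $\eta>0$ there is $\kappa>0$ with the following property. Let $\Xi$ be a finite-valued random variable with entropy $H(\Xi)\le\kappa T$. Then there is a set $\mathcal T\subset\{1,\dots,T\}$, determined by $\Xi$, such that $E|\mathcal T|\le\eta T$ and*

$$E\Big[\Big(U_t+\sum_{k\ge1}a_kU_{t-k}\Big)^2\,\Big|\,\Xi\Big]\ge\sigma^2-\eta$$

*for every $t\in\{1,\dots,T\}\setminus\mathcal T$ and every finite coefficient sequence determined by $\Xi$.*

*Proof.* All limits in this proof are taken as $H(\Xi)/T\to0$. Let $V$ be bounded and $\mathcal F_0$-measurable, put $V_t=V\circ\Theta^t$, and fix $L\ge1$. Define

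$$D_t=E(V_t|\mathcal F_{t-L},\Xi)-E(V_t|\mathcal F_{t-L}).$$

Pinsker's inequality gives

$$ED_t^2\le2\|V\|_\infty^2\{H(\Xi|\mathcal F_{t-L})-H(\Xi|\mathcal F_t)\}.$$

The expressions in braces sum over $1\le t\le T$ to at most $LH(\Xi)$. Hence $T^{-1}\sum_t\|D_t\|\to0$. By truncation, this holds for every $\mathcal F_0$-measurable $V\in L^2$, and the corresponding $L^1$ statement holds for $V\in L^1$.

By regularity, $E(V|\mathcal F_{-L})\to EV$ in $L^1$ as $L\to\infty$. Conditioning $E(V_t|\mathcal F_{t-L},\Xi)$ on $\Xi$ therefore also gives

$$T^{-1}\sum_tE\big|E(V_t|\Xi)-EV\big|\to0.$$

Let $e_t$ be the vector $(U_t,\dots,U_{t-K+1})'$ minus its conditional mean given $\mathcal F_{t-K}$. Define $e_t^*$ in the same way, conditioning also on $\Xi$. Apply the first limit to $e_t^*-e_t$, and the second to the entries of $e_te_t'$. We obtain

$$T^{-1}\sum_tE\|C_t^*-C_K\|_F\to0,\qquad\text{where }C_t^*=E(e_t^*e_t^{*\prime}\mid\Xi).$$

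By Lemma 2, choose $K$ and $0<\delta<1$ with $(1-\delta)s_K\ge\sigma^2-\eta$. Let $\mathcal T$ be the set of times at which $C_t^*\ge(1-\delta)C_K$ fails. Since $C_K$ is positive definite, $E|\mathcal T|/T\to0$. The conditional second moment in the statement is at least $a'C_t^*a$, where $a=(1,a_1,\dots,a_{K-1})'$. This proves the lemma. ∎

Now let $b$ be as in Proposition 1, and put

$$A(z)=1-\sum_{k=1}^pb_kz^k,\qquad Q=\frac1N\sum_{t=1}^NE(A(B)X_t)^2.$$

Rounding each $b_k$ toward zero to a multiple of $p^{-2}$ changes $Q^{1/2}$ by at most $\gamma_0^{1/2}/p$. We may thus assume that $A$ takes at most $(2p^3+1)^p$ values. Since $\sigma^2\le\gamma_0$, we may also restrict attention to those $n$ with $Q\le\gamma_0$.

Let $r=1-p^{-3}$, and write $F_r(z)=F(rz)$. For $p\ge2$ we have $|A|\le p^2$ and $|A-A_r|\le1$ on the circle. For a constant $\Lambda\ge2$, define the deterministic even function

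$$m=\frac{\Lambda}{|S_r|^2+p^{-4}}.$$

Cauchy's estimate and the monotonicity of $\int\log|S_r|$ in $r$ give

$$1\le m\le\Lambda p^4,\qquad\Big|\frac{dm}{d\omega}\Big|\le2\Lambda p^{11},\qquad\int\log m\le\Lambda_1:=\log\Lambda-2\int\log|S_{1/2}|.\tag{5}$$

The constant $\Lambda_1$ is finite and does not depend on $n$.

**Lemma 4.** *For each $\delta>0$ there is $\Lambda$ such that, for all large $n$,*
$$P\Big\{\int\log^+(|A|^2/m)>\delta\Big\}\le\delta.$$

*Proof.* Write $h^s=h\circ\Theta^s$. For $1\le s\le t$, the variable $P_s(A(B)X_t)$ is the coefficient of $z^{t-s}$ in $Ah^s$, because $A$ is $\mathcal F_0$-measurable. Hence

$$\sum_{s=1}^NE\|[Ah^s]_{N-s+1}\|_{\mathbb T}^2\le NQ\le N\gamma_0.$$

For large $n$, some $s\in[N/3,2N/3]$ contributes at most $4\gamma_0$. For that $s$,

$$E\|(Ah^s)_r\|_{\mathbb T}^2\le4\gamma_0+r^{2N/3}p^4\gamma_0\le5\gamma_0.\tag{6}$$

Fix $0<\varepsilon\le1/4$. By Beurling's theorem, there is a finite sum $q=\sum_iV_iq_i$, with bounded random variables $V_i$ and deterministic polynomials $q_i$, such that $\|E[qu]-1\|_{\mathbb T}<\varepsilon$. Let $\bar q$ be a deterministic bound for $|q|$ on the closed disc, and put

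$$\psi=E[(qu)\circ\Theta^s\mid\mathcal F_0].$$

The random function $\psi$ has the law of $E[qu|\mathcal F_{-s}]$. Regularity and reverse martingale convergence imply that $\|\psi-1\|_{\mathbb T}\le2\varepsilon$ with probability tending to one. On this event, subharmonicity gives

$$\int\log^-|\psi_r|\le\int\log^+|\psi_r|-\log|\psi(0)|\le6\varepsilon.$$

Also $AS\psi=E[(q\circ\Theta^s)Ah^s|\mathcal F_0]$, so (6) gives $E\|(AS\psi)_r\|_{\mathbb T}^2\le5\bar q^2\gamma_0$. Finally,

$$\frac{|A|^2}m\le\frac{2|A_rS_r|^2+3}\Lambda\le\frac{2|(AS\psi)_r|^2+3}\Lambda\max(1,|\psi_r|^{-2}).$$

On the same event, therefore,

$$\int\log^+(|A|^2/m)\le\frac{2\|(AS\psi)_r\|_{\mathbb T}^2+3}\Lambda+12\varepsilon.$$

Take $\varepsilon\le\delta/24$, then take $\Lambda$ large, and apply Markov's inequality. ∎

*Proof of Proposition 1.* We may assume $\sigma>0$. Fix $0<\eta<\min(1/3,\sigma^2)$ and put

$$w=\min(|A|^2,m)+\eta\le2m.$$

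Since $\int\log|A|\ge0$, the integral $\int\log w$ is at least $-\int\log^+(|A|^2/m)$. It is also at least $\log\eta$. By Lemma 4, we can fix $\Lambda$ so that $E\int\log w\ge-\eta$ for all large $n$.

Fix such an $n$, and let $T\to\infty$ through multiples of $N$. Terms $o(T)$ refer to this limit. Define

$$\Xi=(A\circ\Theta^{iN})_{0\le i<T/N},\qquad W=\bigoplus_{0\le i<T/N}\Gamma_N(w\circ\Theta^{iN}).$$

The matrix $W$ is determined by $\Xi$, and $\eta I\le W\le2\Lambda p^4I$. By Szegő's theorem,

$$E\log\det W\ge-\eta T.\tag{7}$$

Let $x=(X_1,\dots,X_T)'$. The polynomial $A(z)\sum_{t=1}^NX_tz^t$ has coefficients $A(B)X_t$ for $p<t\le N$. Its other $2p$ coefficients have second moments $O(p^3)$. Since $w\le|A|^2+\eta$, stationarity gives

$$E\,x'Wx\le T\{Q+\eta\gamma_0+O(p^4/N)\}.\tag{8}$$

*Removing the all-pass factor.* For bounded $F$ and $G$, counting the matrix entries lost by truncation gives

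$$\|\Gamma_T(F)\Gamma_T(G)-\Gamma_T(FG)\|_F^2\le\|F\|_\infty^2\sum_j\min(|j|,T)|\hat G(j)|^2=o(T).$$

Since $|S|=1$ almost everywhere, an orthogonal polar factor $O$ of $\Gamma_T(S)$ satisfies $\|O-\Gamma_T(S)\|_F^2=o(T)$. With $y=(U_1,\dots,U_T)'$, we claim that

$$\|O'\Gamma_T(m)O-\Gamma_T(m)\|_F^2=o(T),\qquad E|x-Oy|_2^2=o(T).\tag{9}$$

The first relation follows from the preceding display. For the second, the matrix taking $(U_t)_{t\in\mathbb Z}$ to $x-Oy$ has squared Frobenius norm $o(T)$. The spectral component of $U$ on $\{f\le c\}$ therefore contributes $o(T)$. The remaining component contributes at most $4T\int f\mathbf 1\{f>c\}$, and $c$ is arbitrary.

Put $M=O'WO$. Then $\det M=\det W$, and by (9),

$$E\,y'My=E\,x'Wx+o(T).\tag{10}$$

*Bounding the pivots.* Write $M=L'\,\mathrm{diag}(\pi_1,\dots,\pi_T)\,L$, with $L$ unit lower triangular. The pivots are

$$\pi_t(M)=\min\{v'Mv:\ v_t=1,\ v_s=0\text{ for }s<t\}.$$

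They are monotone in $M$, and their product is $\det M$. By (5),

$$\Big\|\bigoplus_i\Gamma_N(m)-\Gamma_T(m)\Big\|_F^2\le\frac TN\sum_j|j||\hat m(j)|^2\le\frac{4\Lambda^2p^{22}}N\,T.$$

Let $M_0=2\Gamma_T(m)\ge I$, and let $\Delta$ be the positive part of $2O'\{\bigoplus_i\Gamma_N(m)\}O-M_0$. Then $M\le M_0+\Delta$. By (9) and the last display, $\operatorname{tr}\Delta\le T^{1/2}\|\Delta\|_F\le\eta T$ once $n$, and then $T$, are large enough.

The numbers $\log\pi_t(M_0+\Delta)-\log\pi_t(M_0)$ are nonnegative, and their sum is $\log\det(I+M_0^{-1}\Delta)\le\operatorname{tr}\Delta$. By Szegő's theorem, $\pi_t(M_0)\to2\exp\int\log m$ as $T-t\to\infty$. Hence, simultaneously for all sets $\mathcal T\subset\{1,\dots,T\}$,

$$\sum_{t\in\mathcal T}\log\pi_t(M)\le(\Lambda_1+1)|\mathcal T|+\eta T+o(T),\tag{11}$$

with a deterministic remainder.

*Conclusion.* We have $H(\Xi)/T\le p\log(2p^3+1)/N$, which tends to zero with $n$. For large $n$, Lemma 3 thus applies with $\eta/(\Lambda_1+2)$ in place of $\eta$. Both $L$ and the pivots are determined by $\Xi$. Using $\pi_t\ge1+\log\pi_t$, followed by (7) and (11), we get

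$$\begin{aligned}E\,y'My&=\sum_tE\big[\pi_t(Ly)_t^2\big]\ge(\sigma^2-\eta)\,E\sum_{t\notin\mathcal T}(1+\log\pi_t)\\&\ge(\sigma^2-\eta)\{(1-3\eta)T-o(T)\}.\end{aligned}$$

Combine this with (8) and (10), and let $T\to\infty$:

$$Q+\eta\gamma_0+O(p^4/N)\ge(\sigma^2-\eta)(1-3\eta).$$

Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

### 5.3 Proof of Theorem 2

For a window length $N$, put $b=\Psi(G_{0,N})$ and

$$|Y|_-^2=\frac1N\sum_{t=1-N}^0Y_t^2,\qquad|Y|_+^2=\frac1N\sum_{t=1}^NY_t^2.$$

Let $\bar E$ denote expectation together with averaging over $N=2^{J+1},\dots,2^{2J}$. For every fitting rule and fixed $\phi$, Jensen's inequality and stationarity give

$$\|\hat X_{n+1}-\phi'Z_{n+1}\|^2\le\bar E|(b-\phi)'Z|_+^2.\tag{12}$$

Let $a_N=E\|G_{0,N}\|_F^2\le(p+1)^2EX_0^4$. By the parallelogram identity, $E\|G_{N,N}-G_{0,N}\|_F^2=4(a_N-a_{2N})$. These terms telescope over the dyadic scales, so

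$$\bar E\sup_{|v|_2\le3p}\big|v'(G_{N,N}-G_{0,N})v\big|=O(p^3J^{-1/2})\to0.\tag{13}$$

Suppose now that $b$ is a least squares fit over a compact convex subset of the ball, and that this subset contains $\phi$ for large $n$. The projection inequality gives

$$|(b-\phi)'Z|_-^2\le|X-\phi'Z|_-^2-|X-b'Z|_-^2.$$

By (12) and (13),

$$\|\hat X_{n+1}-\phi'Z_{n+1}\|^2\le\|X_0-\phi'Z_0\|^2-\bar E|X-b'Z|_+^2+o(1).\tag{14}$$

Take the basic rule and $\phi=\phi(q)$, using any solution of the normal equations if $\Gamma_q$ is singular. For $X\in\mathcal R$, apply Proposition 1 at the scale $N$ that minimizes $E|X-b'Z|_+^2$. The right side of (14) then has limit superior at most $\sigma_q^2-\sigma^2$. By (4), letting $q\to\infty$ proves consistency. Since $\|\tilde X_{n+1}\|^2\le\gamma_0$, it follows that $d(c\hat g,\mathcal R)\le1-c$.

For arbitrary $X\in\mathcal S$, apply (14) with $\phi=\phi(q)/c$ and discard the negative term. For $c\ge1/2$,

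$$\|X_0-\phi(q)'Z_0/c\|^2=\sigma_q^2+(1/c-1)^2(\gamma_0-\sigma_q^2)\le\gamma_0.$$

Thus $\limsup_n\|c\hat X_{n+1}-\phi(q)'Z_{n+1}\|\le c\gamma_0^{1/2}$. Use (4) and let $q\to\infty$. ∎

### 5.4 Proof of Theorem 3

*Two-sided series.* Fit by least squares subject to $|A|\le c_1^{-1/2}$ on the circle, where $A(z)=1-\sum b_kz^k$. This constraint is convex, and it implies $|b|_2\le p$ for large $n$.

The infinite-order prediction error filter has squared modulus $\sigma^2/f\le1/c_1$. Its Fejér means satisfy the constraint, and their prediction errors tend to $\sigma^2$. By (4) and (14), it is enough to show that $\liminf\bar E|A(B)X|_+^2\ge\sigma^2$.

Let $X_t^*=E(X_t|\epsilon_{t-k},\dots,\epsilon_{t+k})$, with spectral density $f^*$, and let $\delta=\|X_0-X_0^*\|$. The constraint gives

$$E|A(B)(X-X^*)|_+^2\le2\delta^2/c_1.$$

For fixed $k$, finite dependence shows that the sample Gram matrix of $X^*$ has mean squared Frobenius error $O(p^3/N)$. Hence $\bar E|A(B)X^*|_+^2=\bar E\int|A|^2f^*+o(1)$. Every polynomial allowed by the constraint satisfies

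$$\Big(\int|A|^2f^*\Big)^{1/2}\ge\Big(\int|A|^2f\Big)^{1/2}-\delta c_1^{-1/2}\ge\sigma-\delta c_1^{-1/2}.$$

Since $\delta\to0$ as $k\to\infty$, the claim follows.

*Ergodic series: upper bound.* Concavity of the logarithm gives $\sigma^2\ge1-\rho^2$, with equality only if $f\in\{c_1,c_2\}$ almost everywhere. Such a density, having integral one, is not that of a finite autoregression. Therefore $1-\sigma_q^2<\rho^2$ for every $q$.

Let $b^{(q)}$ be the basic fit restricted to the first $q$ lags, with $b^{(0)}=0$. Let $\hat q$ be the largest $q\le p$ with $|b^{(q)\prime}Z|_-\le\rho$. We use the fitting rule $b=b^{(\hat q)}$. For fixed $q$, the ergodic theorem gives $P(\hat q\ge q)\to1$, uniformly over the scales.

Put $V=b'Z$ and $Y=\phi(q)'Z$, and fix $k>0$. On $\{\hat q\ge q\}$, the vector $k\phi(q)$ is feasible for large $n$. Hence

$$k\langle X-V,Y\rangle_-\le\langle X-V,V\rangle_-\le|X|_-^2/4.$$

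On this event,

$$\begin{aligned}|V-2Y|_-^2&=|V|_-^2+4\langle X-V,Y\rangle_--4\langle X-Y,Y\rangle_-\\&\le\rho^2+|X|_-^2/k-4\langle X-Y,Y\rangle_-.\end{aligned}$$

The last inner product has mean zero. Both $|V-2Y|_-^2$ and the final bound are bounded in $L^2$, so the complementary event contributes $o(1)$. Since $k$ is arbitrary, (12) and (13) give

$$\limsup_n\|\hat X_{n+1}/2-\phi(q)'Z_{n+1}\|\le\rho/2.$$

Now use (4) and let $q\to\infty$.

*Ergodic series: lower bound.* Suppose that $d:=d(g,\mathcal E(c_1,c_2))<\rho$, and fix $0<\eta<(\rho-d)/2$. For $\alpha\in[0,1]$ and $|\omega|\le\pi$, let $w_\alpha(\omega)=c_1$ if the fractional part of $|\omega|/\pi+\alpha$ is below $\lambda$, and let $w_\alpha(\omega)=c_2$ otherwise. These are even probability densities on the circle, with

$$\int_0^1w_\alpha\,d\alpha=1,\qquad\exp\int\log w_\alpha=1-\rho^2.$$

Let $\chi$ round a point of the circle to the nearest $q$th root of unity, where $q\ge3$. Then $\hat\chi(0)=0$ and $\sum_k|\hat\chi(k)|^2=1$. Also $\hat\chi(1)\to1$ as $q\to\infty$.

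If $\theta$ has density $w_\alpha$ and $k\ne0$, the density $w_\alpha^{(k)}$ of $k\theta$ modulo $2\pi$ is an average of values of $w_\alpha$. Let $\tilde w_\alpha$ be the $K$th Fejér mean of $\sum_k|\hat\chi(k)|^2w_\alpha^{(k)}$. It lies between $c_1$ and $c_2$. As $q,K\to\infty$, it tends to $w_\alpha$ in $L^1$, uniformly in $\alpha$. Fix $q$ and $K$ so that

$$1-\exp\int\log\tilde w_\alpha\ge(\rho-\eta)^2\quad\text{for all }\alpha.\tag{15}$$

Let $\mathcal W$ be the set of stationary laws of sequences $(\zeta_t)$ of $q$th roots of unity with two properties:

- the law is invariant under multiplying the whole sequence by a $q$th root of unity;
- $E\zeta_s\bar\zeta_t=0$ for $s\ne t$.

Under each such law, $X_t=\sqrt2\operatorname{Re}\zeta_t$ is a white noise. The set $\mathcal W$ is nonempty, compact and metrizable in the weak topology. Its ergodic members form a $G_\delta$ set (Parthasarathy, 1961). They are dense, because concatenating independent long blocks with a uniformly random origin gives an ergodic member of $\mathcal W$.

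Given $P\in\mathcal W$, draw a block $\beta$ of length $N$ from $P$. Independently draw a uniform angle $\varphi$ and an angle $\theta$ with density $w_\alpha$. Form the longer block

$$(s_0\beta,\dots,s_{K-1}\beta),\qquad s_j=\chi(e^{i(\varphi+j\theta)}).$$

Let $P_\alpha$ be the ergodic law obtained by concatenating independent copies of this block, with a uniformly random origin. Under $P_\alpha$, the autocovariance of $X$ vanishes except at lags $jN$ with $|j|<K$, where it equals

$$(1-|j|/K)\sum_k|\hat\chi(k)|^2Ee^{ijk\theta}.$$

The spectral density is therefore $\tilde w_\alpha(N\omega)$, and $X\in\mathcal E(c_1,c_2)$. By (15) and the triangle inequality,

$$\liminf_n\|g_n(X)\|_{L^2(P_\alpha)}\ge\rho-\eta-d.$$

By Fatou's lemma, the same bound holds under $\bar P=\int_0^1P_\alpha\,d\alpha$. Since the $w_\alpha$ average to one, $\bar P\in\mathcal W$. Since every $s_j\beta$ has the law of $\beta$, we also have $\bar P\to P$ as $N\to\infty$.

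It follows that, for each $n_0$, the set

$$\big\{P\in\mathcal W:\ \|g_n(X)\|_{L^2(P)}>\rho-2\eta-d\text{ for some }n\ge n_0\big\}$$

is dense. It is open because the alphabet is finite. Baire's theorem now gives an ergodic white noise with $d(g,X)\ge\rho-2\eta-d$. This series belongs to $\mathcal E(c_1,c_2)$, so $2d\ge\rho-2\eta$. Let $\eta\to0$. ∎
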